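# ON VARIABLE SELECTION FROM CORESETS FOR LASSO REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for LASSO regression preserves the objective value. We ask whether it also preserves the selected variables. For the ordinary LASSO it does not: at any oversampling rate, sensitivity sampling can discard the only selected variable and select $\Omega(d)$ others. We show that a small random perturbation of the penalties repairs this for every design with columns of norm at most one. No incoherence, eigenvalue or minimum-coefficient condition is needed. The perturbation costs a factor $1+\gamma$ in the expected objective. Suppose the perturbed LASSO selects $k$ variables on average. To reproduce its sign pattern up to $\delta(k+1)$ expected errors, sensitivity sampling needs
$$O\Big(d\log d+\frac{d\log^2 d}{(k+1)\gamma^2\lambda^2\delta^2}\Big)$$
rows, and a Gaussian sketch needs $O(\log^2 d/(\gamma\lambda\delta)^2)$ rows. For $k=O(\min\{\sqrt d,\lambda^{-2}\})$, we prove that the underlying error bounds are tight up to constants, logarithms included, over all continuous i.i.d. penalty increases of the same mean size.

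## 1 Introduction

The LASSO (Tibshirani, 1996) fits a linear model and selects its variables in one step. In many applications the selected set is the main output.

**LASSO Regression Problem.** The input is a matrix $A\in\mathbb R^{n\times d}$ with columns $a_1,\dots,a_d$, a vector $b\in\mathbb R^n$, and $\lambda>0$. The task is to minimize $f(x)=\|Ax-b\|_2^2+\lambda\|x\|_1$. We call an instance *normalized* if $\max_j\|a_j\|_2\le1$ and $\|b\|_2\le1$.

For large $n$, one solves the problem on $(SA,Sb)$, where $S$ samples or sketches the rows. Anonymous (n.d.) studies sensitivity sampling under the following definition.

**Coreset for LASSO.** A diagonal matrix $S$ is an $\epsilon$-coreset if, for every $x$ and every $\lambda>0$,
$$\|S(Ax-b)\|_2^2+\lambda\|x\|_1\in(1\pm\epsilon)\big(\|Ax-b\|_2^2+\lambda\|x\|_1\big).$$

That work is motivated by sparsity, and its experiments count nonzero coefficients. On one dataset the full solution has 315, and the solutions from $d$ and $10d$ sampled rows have 379 and 313. The definition, however, only controls objective values. This leads to our question.

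*Does a coreset select the same variables as the full data, and how many rows does it need to do so?*

### 1.1 Our Contribution

We first show that for the ordinary LASSO, no sample size depending only on $d$ and $\lambda$ suffices (Theorem 1).

We then replace the penalty by $\sum_jt_j|x_j|$, where
$$t_j=\lambda+\nu\ln(1+dE_j),\qquad \nu=\frac{\gamma\lambda}{\ln(d+1)},\tag{1}$$
and the $E_j$ are independent standard exponential variables. This is an ordinary LASSO with column $j$ multiplied by $\lambda/t_j$, so solvers and leverage scores are unaffected. We have $t_j\ge\lambda$ and, by Jensen's inequality, $\mathbb Et_j\le(1+\gamma)\lambda$.

Let $x$ and $\tilde x$ be the solutions on $(A,b)$ and $(SA,Sb)$ with the same $t$, drawn independently of $S$. Define
$$H=\mathbb E\,\#\{j:\operatorname{sgn}\tilde x_j\ne\operatorname{sgn}x_j\},\qquad k=\mathbb E\|x\|_0,\qquad K=k+1.$$
The *selection error* $H$ counts false inclusions, omissions and sign flips. It also bounds the expected change in sparsity. For every normalized instance we prove the following (Theorems 6 and 7).

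| Compression | Selection error $H$ |
|---|---|
| Any $\epsilon$-coreset | $O(\eta\sqrt K+\eta^2)$ with $\eta=\epsilon/\nu$ |
| Sensitivity sampling with $O(\alpha d)$ rows, $\alpha\gtrsim\log d$ | $O(\eta\sqrt K+\eta^2)$ with $\eta=1/(\nu\sqrt\alpha)$ |
| Gaussian sketch with $m\gtrsim\nu^{-2}$ rows | $O(K/(\nu\sqrt m))$ |

Theorem 8 gives matching lower bounds on designs whose nonzero columns are pairwise equal or orthogonal. Thus, after the perturbation, arbitrary correlations between columns cost only a constant factor.

The main difficulty is that one small change in the residual can push many correlated columns across their thresholds together. Treating the columns separately gives $\eta K$ in place of $\eta\sqrt K$. We remove this loss by showing that the selected columns behave like a random sample of the columns that are close to being selected. A residual direction that barely affects the former can therefore affect only a few of the latter.

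### 1.2 Other Related Work

Chhaya et al. (2020), Pilanci & Wainwright (2015) and Mai et al. (2023) bound the objective value of compressed $\ell_1$-regularized or $\ell_1$-constrained regression. Mai et al. obtain a $(1+\gamma)$-approximation from $O(\log d/(\gamma\lambda)^2)$ sketch rows when $A$ has spectral norm at most one and $\|b\|_2\le1$. For constant $\delta$, our guarantee on the selected variables costs one more logarithm.

The closest result on selection is that of Zhou et al. (2007). They recover the support of an $s$-sparse linear model from a sketch with $m\gtrsim s^2\log(nds)$ rows. Like the uncompressed theory (Zhao & Yu, 2006), this requires incoherence and a lower bound on the nonzero coefficients. Our target is different, namely the selection made on the full data, and we assume no model. To our knowledge, no earlier result preserves the selected variables under compression for arbitrary normalized designs.

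The instability of LASSO supports is well known (Xu et al., 2012; Bastounis et al., 2023). Random penalty weights were proposed by Meinshausen & Bühlmann (2010), who analyze them under a sparse eigenvalue condition. See also Ng & Newton (2022), and Nouraie et al. (2026) for perturbations of the design.

Several of our tools have precedents:

- The threshold in Lemma 2 is a standard device in isolation arguments (Beier & Vöcking, 2006).
- Lemma 3 adapts the conditioning on an optimal basis of Dyer et al. (1986) and the change of measure for stopping sets of Zuyev (1999). Exponential perturbations also appear in analyses of the simplex method (Kelner & Spielman, 2006; Bach et al., 2025).
- Lemma 4 uses the Gaussian PAC-Bayes argument for margins (Langford & Shawe-Taylor, 2002).
- Lemma 9 follows a pattern from discrepancy theory (Rothvoss, 2017).

## 2 Preliminaries

Throughout, instances are normalized, $d\ge2$, $b\neq0$ and $\lambda,\gamma\in(0,1]$. Hence $\nu\le\lambda$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C,c$ denote positive absolute constants that may change between occurrences.

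**Correlations.** Let $r=b-Ax$ and $\tilde r=b-A\tilde x$, and put $g=2A^\top r$ and $\tilde g=2A^\top S^\top S\tilde r$. Let $J=\operatorname{supp}(x)$ and $\Delta=\tilde x-x$. Optimality means that $|g_j|\le t_j$ for all $j$, with $g_j=t_j\operatorname{sgn}x_j$ on $J$, and likewise for $\tilde x$. Therefore
$$D_j:=(\tilde g_j-g_j)\Delta_j\ge s_j|\Delta_j|\ge0,\qquad\text{where }s_j=t_j-|g_j|.\tag{2}$$
Put $D=\sum_jD_j$. Comparison with the zero vector gives $\|r\|^2+\lambda\|x\|_1\le1$ and $\|S\tilde r\|^2+\lambda\|\tilde x\|_1\le\|Sb\|^2$.

**Hazard.** Under (1) we have $\Pr[t_j>s]=e^{-\Lambda(s)}$, where $\Lambda(s)=0$ for $s\le\lambda$, and
$$\Lambda(s)=\frac{e^{(s-\lambda)/\nu}-1}{d},\qquad\Lambda'(s)=\frac{\Lambda(s)+1/d}{\nu}\qquad(s>\lambda).\tag{3}$$
The quantity $\Lambda_j=\Lambda(|g_j|)$ measures how close column $j$ is to being selected.

**Sampling and Sketching.** Let $\tau_i$ be the leverage scores of $[A\ b]$. As in Anonymous (n.d.), sensitivity sampling keeps row $i$ independently with probability $p_i=\min\{1,\alpha(\tau_i+1/n)\}$ and scales it by $p_i^{-1/2}$. It keeps at most $\alpha(d+2)$ rows in expectation. A Gaussian sketch is an $m\times n$ matrix with i.i.d. $N(0,1/m)$ entries.

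**Standard Facts.** Let $\zeta$ be a standard Gaussian vector.

- **(F1)** (Gibbs variational principle.) For bounded measurable $Y$ and any vector $v$, $\mathbb EY(\zeta+v)\le\|v\|^2/2+\ln\mathbb Ee^{Y(\zeta)}$.
- **(F2)** (Šidák, 1967.) $\Pr[\forall j:|\langle v_j,\zeta\rangle|\le y_j]\ge\prod_j\Pr[|\langle v_j,\zeta\rangle|\le y_j]$.
- **(F3)** (Talagrand, 1996.) For a closed set $\mathcal K$, $\mathbb E\operatorname{dist}(\zeta,\mathcal K)^2\le2\ln(1/\Pr[\zeta\in\mathcal K])$.
- **(F4)** (Matrix Chernoff; Tropp, 2012.) Let $P$ be the orthogonal projection onto the column space of $A$. Sensitivity sampling satisfies $\|P(S^\top S-I)P\|\le1/2$ with probability at least $1-2de^{-c\alpha}$.
- **(F5)** (Vershynin, 2018, Section 9.1.) For a bounded symmetric set $\Omega$ and $a>0$, a Gaussian sketch satisfies, with probability at least $1-2e^{-a^2}$,
$$\sup_{y\in\Omega}\big|\|Sy\|-\|y\|\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{y\in\Omega}\langle\zeta,y\rangle+a\sup_{y\in\Omega}\|y\|\Big).$$

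## 3 Variable Selection from Coresets

This section states the results in the order in which they are used. All proofs are in the Appendix. We begin with the reason a perturbation is needed.

**Theorem 1.** *Let $d\ge C$, $\lambda\le1/2$ and $\alpha\ge C\ln d$. There is a normalized instance of full column rank whose ordinary LASSO solution has support $\{1\}$, and which has the following property. With probability at least $3/4$, the ordinary LASSO solution on the sensitivity sample vanishes at coordinate 1 and has at least $cd$ nonzero entries.*

The two supports are disjoint, so thresholding the sampled solution does not help. Algorithm 1 perturbs the penalties instead.

**Algorithm 1** Perturbed LASSO on a coreset

**Input:** $A,b,\lambda$, a perturbation size $\gamma$, and an oversampling parameter $\alpha$.

1. Draw $S$ by sensitivity sampling.
2. Independently draw $t_1,\dots,t_d$ from (1).
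3. **Return** $\tilde x=\arg\min_y\|S(Ay-b)\|^2+\sum_jt_j|y_j|$.

The objective changes little. Let $f_t$ be the perturbed objective and let $x^*$ minimize $f$. Then $f(x)\le f_t(x)\le f_t(x^*)$, so $\mathbb Ef(x)\le(1+\gamma)f(x^*)$. For a fixed $\epsilon$-coreset, the same argument gives $\mathbb Ef(\tilde x)\le\frac{1+\epsilon}{1-\epsilon}(1+\gamma)f(x^*)$.

### 3.1 Selection Error Analysis

We first describe how the solution depends on one penalty.

**Lemma 2.** *Consider a weighted LASSO whose columns have norm at most 2, and fix all penalties except $t_j$. Let $\theta_j$ be the value of $g_j$ at the optimum under the constraint $x_j=0$.*

- *If $t_j>|\theta_j|$, every minimizer has $x_j=0$ and $g_j=\theta_j$.*
- *If $t_j<|\theta_j|$, every minimizer has $\operatorname{sgn}x_j=\operatorname{sgn}\theta_j$ and $|x_j|\ge(|\theta_j|-t_j)/8$.*

*For independent atomless penalties, the minimizer is almost surely unique.*

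The next lemma compares the selected set with the weights $\Lambda_j$. Part (b) is the Laplace transform identity of a Poisson sample with intensities $\Lambda_j$. It holds here even though $J$ and $\Lambda_j$ come from the same optimization problem.

**Lemma 3.** *Under (1):*

*(a) $\mathbb E\Lambda_j=\Pr[j\in J]$ for every $j$.*

*(b) For every fixed $Q\subseteq[d]$, $\ \mathbb E\big[2^{-|J\cap Q|}\exp\big(\tfrac12\sum_{j\in Q}\Lambda_j\big)\big]=1$.*

*(c) $\mathbb E\sum_je^{-2s_j/\nu}\le2K$.*

The change in the residual depends on $t$, so fixed sets $Q$ are not enough. The key step extends the comparison to directions chosen after seeing $t$, with no logarithmic loss.

**Lemma 4.** *Let $v_1,\dots,v_d$ be fixed vectors of norm at most 1. Let $u=u(t)$ be any random vector with $U^2=\mathbb E\|u\|^2<\infty$. For every $R>0$,*
$$\mathbb E\sum_{j}\Lambda_j\min\{|\langle v_j,u\rangle|,R\}\le8\,\mathbb E\sum_{j\in J}\min\{|\langle v_j,u\rangle|,R\}+38\sqrt k\,U.$$

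A selected column that keeps its sign has $\tilde g_j=g_j$. When $u$ describes the change in correlations, this lets us absorb the sum over $J$ into the selection error itself.

**Lemma 5.** *Fix $S$ with $\max_j\|Sa_j\|\le2$, and take expectations over $t$. Suppose that $\tilde g_j-g_j=z_j+\langle v_j,u\rangle$, where $z=z(t)$ and $v_j,u,U$ are as in Lemma 4. Then*
$$H\le C\Big(\frac{Z+\sqrt K\,U}{\nu}+\frac{\mathbb ED}{\nu^2}\Big),\qquad Z=\mathbb E\sum_j\Big(\Lambda_j+\mathbf 1_{j\in J}+\frac1d\Big)|z_j|.$$

Our main results follow from this lemma.

**Theorem 6.** *Under (1), every normalized instance satisfies $H\le C(\eta\sqrt K+\eta^2)$ in each of the following cases:*

*(a) $S$ is a fixed $\epsilon$-coreset with $\epsilon\le1/2$, and $\eta=\epsilon/\nu$.*

*(b) $S$ is a sensitivity sample with $\alpha\ge C\ln d$, and $\eta=1/(\nu\sqrt\alpha)$.*

*In particular, for $\delta\in(0,1)$, Algorithm 1 achieves $H\le\delta K$ with $O\big(d\log d+\frac{d\log^2d}{K\gamma^2\lambda^2\delta^2}\big)$ rows in expectation.*

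**Theorem 7.** *Under (1), for every normalized instance, a Gaussian sketch with $m\ge C/\nu^2$ rows satisfies $H\le CK/(\nu\sqrt m)$. In particular, $O\big(\frac{\log^2d}{\gamma^2\lambda^2\delta^2}\big)$ rows give $H\le\delta K$.*

By Markov's inequality, the entire sign pattern is reproduced with probability at least $1-H$.

Finally, no other continuous i.i.d. perturbation does better. In the next theorem, $\nu$ still denotes $\gamma\lambda/\ln(d+1)$.

**Theorem 8.** *Let $d\ge16$. Let the $t_j$ be i.i.d. from any atomless law on $[\lambda,\infty)$ with mean at most $(1+\gamma)\lambda$. Let $q$ be an integer with $1\le q\le\min\{\sqrt d,1/(5\lambda^2)\}$. In each case below, there is a normalized instance with $q/3\le k\le q$ on which the stated bound holds.*

*(a) Given $\epsilon\le1/2$, some $\epsilon$-coreset has $H\ge c\min\{q,\ \epsilon\sqrt q/\nu\}$.*

*(b) Given $\alpha\ge C$, sensitivity sampling keeps at least $\alpha d/2$ rows in expectation and has $H\ge c\min\{q,\ \sqrt q/(\nu\sqrt\alpha)\}$.*

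*(c) Given $m\ge Cq$, a Gaussian sketch has $H\ge c\min\{q,\ q/(\nu\sqrt m)\}$.*

## 4 Conclusion

Preserving the LASSO objective does not preserve the selected variables. After a small random rescaling of the columns it does, for every normalized design, and we have determined the worst-case error rates of coresets, sensitivity sampling and Gaussian sketching.

The guarantee refers to the perturbed full-data solution, whose support may differ from the unperturbed one. Theorem 1 shows that the corresponding guarantee without perturbation is false. Our lower bounds concern solving the compressed LASSO with i.i.d. penalties. We leave open whether dependent penalties or other decoders can do better.

## References

Anonymous. On coreset for LASSO regression problem with sensitivity sampling. ICLR submission, n.d.

E. Bach, A. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.

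A. Bastounis, F. Cucker, and A. Hansen. When can you trust feature selection? I. arXiv:2312.11425, 2023.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

R. Chhaya, A. Dasgupta, and S. Shit. On coresets for regularized regression. *ICML*, 2020.

M. Dyer, A. Frieze, and C. McDiarmid. On linear programs with random costs. *Math. Programming*, 1986.

J. Kelner and D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 2010.

T. L. Ng and M. Newton. Random weighting in LASSO regression. *Electron. J. Stat.*, 2022.

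M. Nouraie, H. Zhu, and S. Muller. 2D stability selection: Design jittering to exclude correlated irrelevant variables. arXiv:2605.02205, 2026.

M. Pilanci and M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 2015.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 2012.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

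H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2012.

P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 2006.

S. Zhou, J. Lafferty, and L. Wasserman. Compressed regression. arXiv:0706.0534, 2007.

S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Adv. Appl. Probab.*, 1999.

## A Omitted Proofs of Selection Error Analysis

### A.1 Varying One Penalty

*Proof of Lemma 2.* Let $\phi(s)$ be the minimum of the objective without the term $t_j|x_j|$, subject to $x_j=s$. This function is convex. Take a minimizer for $s$, with correlation $g_j$, and change only its $j$-th coordinate. This gives
$$\phi(s')\le\phi(s)-g_j(s'-s)+4(s'-s)^2.$$
Hence $\phi$ is differentiable with $\phi'(s)=-g_j$. Adding the same inequality with $s$ and $s'$ exchanged shows that $\phi'$ is 8-Lipschitz. Now $\phi'(0)=-\theta_j$, and $x_j$ minimizes $\phi(s)+t_j|s|$. Both cases follow.

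Almost surely $t_j\ne|\theta_j|$ for all $j$, and then all minimizers have the same sign pattern. They also have the same fitted vector, by strict convexity of the squared norm. On the line through two distinct minimizers, the objective would therefore stay constant until a nonzero coordinate vanishes. This must happen, since the set of minimizers is bounded. It would give a minimizer with a different sign pattern, a contradiction. □

### A.2 Changing the Measure

*Proof of Lemma 3.* (a) By Lemma 2, $\Lambda_j=\min\{E_j,\Lambda(|\theta_j|)\}$. Given the other penalties, its mean is $1-e^{-\Lambda(|\theta_j|)}=\Pr[t_j<|\theta_j|]$.

(b) For $I\subseteq[d]$, let $x^I$ be the solution restricted to the columns in $I$, and let $g^I=2A^\top(b-Ax^I)$. Both depend only on $t_I$. By the optimality conditions, up to a null set,
$$\{J=I\}=\{\operatorname{supp}x^I=I\}\cap\{t_j>|g^I_j|\text{ for all }j\notin I\},$$
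and $g=g^I$ on this event.

Let $\Pr'$ be the product law in which the $t_j$ with $j\in Q$ have tail $e^{-\Lambda/2}$ and the others are unchanged. Compute the probability of the event above by first conditioning on $t_I$. Passing from $\Pr$ to $\Pr'$ has two effects.

- For $j\in Q\cap I$, the density is multiplied by $\frac12e^{\Lambda(t_j)/2}$, and $t_j=|g_j^I|$.
- For $j\in Q\setminus I$, the probability that $t_j>|g^I_j|$ is multiplied by $e^{\Lambda(|g_j^I|)/2}$.

Therefore
$$\Pr{}'[J=I]=\mathbb E\Big[\mathbf 1_{J=I}\,2^{-|I\cap Q|}\exp\Big(\tfrac12\sum_{j\in Q}\Lambda_j\Big)\Big].$$
Summing over $I$ proves (b).

(c) Let $F=1-e^{-\Lambda}$. Since $\Lambda e^{-\Lambda}\le F$, equation (3) gives $F'\le(F+1/d)/\nu$. By Lemma 2, $s_j=(t_j-|\theta_j|)_+$. So for $y\ge0$,
$$\Pr[s_j\le y]=\mathbb EF(|\theta_j|+y)\le e^{y/\nu}\big(\Pr[j\in J]+1/d\big).$$
Integrate against $\frac2\nu e^{-2y/\nu}\,dy$ and sum over $j$. □

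### A.3 Bounding Adaptive Directions

*Proof of Lemma 4.* If $U=0$ the claim is trivial. If $k=0$ it follows from Lemma 3(a). Otherwise fix $s,a>0$, and for a vector $w$ define
$$Q(w)=\{j:|\langle v_j,w\rangle|>2a\},\qquad Y(w)=\tfrac12\sum_{j\in Q(w)}\Lambda_j-|J\cap Q(w)|\ln2.$$
Lemma 3(b) gives $\mathbb E_te^{Y(w)}=1$ for each fixed $w$. Let $\zeta$ be a standard Gaussian vector independent of $t$. Apply (F1) for each $t$ with shift $au/s$, and then apply Jensen's inequality:
$$\mathbb E\,Y(\zeta+au/s)\le\frac{a^2U^2}{2s^2}+\ln\mathbb E_\zeta\mathbb E_te^{Y(\zeta)}=\frac{a^2U^2}{2s^2}.$$

Given $t$, the probability that $j\in Q(\zeta+au/s)$ is at least $1/2$ if $|\langle v_j,u\rangle|>2s$. It is at most $e^{-a^2/2}$ if $|\langle v_j,u\rangle|\le s$. Hence
$$\frac14\mathbb E\sum_j\Lambda_j\mathbf 1_{|\langle v_j,u\rangle|>2s}\le\mathbb E\sum_{j\in J}\mathbf 1_{|\langle v_j,u\rangle|>s}+ke^{-a^2/2}+\frac{a^2U^2}{2s^2}.\tag{4}$$

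Put $y=s\sqrt k/U$ and choose $a^2=2\ln(1+y^2)$. The integral of the last two terms over $s>0$ is
$$\sqrt k\,U\int_0^\infty\Big(\frac1{1+y^2}+\frac{\ln(1+y^2)}{y^2}\Big)dy=\frac{3\pi}2\sqrt k\,U.$$
Integrate (4) over $0<s<R/2$, multiply by 8, and use $12\pi<38$. □

### A.4 From Correlations to Signs

*Proof of Lemma 5.* Let $R=\nu/192$ and $G_j=\min\{|\tilde g_j-g_j|,R\}$. We first prove
$$\Pr[\operatorname{sgn}\tilde x_j\ne\operatorname{sgn}x_j]\le\frac{12}\nu\,\mathbb E[(\Lambda_j+1/d)G_j]+\frac{48}{R^2}\,\mathbb ED_j.\tag{5}$$

Condition on all penalties except $t_j$, and let $\theta_j,\tilde\theta_j$ be the thresholds of the two problems. Put
$$\ell=\max\{\lambda,\min(\theta_j,\tilde\theta_j)\},\qquad h=\max(\theta_j,\tilde\theta_j).$$
Up to a null set, exactly one of $x_j,\tilde x_j$ is positive if and only if $t_j\in(\ell,h)$. To bound the probability of this event we may assume $\ell<h$. By Lemma 2:

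- If $t_j>\ell$, then $|\tilde g_j-g_j|\ge\min(t_j,h)-\ell$ and $\Lambda_j\ge\Lambda(\ell)$.
- If $t_j\in(\ell,h)$, then $D_j\ge(t_j-\ell)(h-t_j)/8$.

Split $(\ell,h)$ into $I_1=(\ell,\min(\ell+R,h))$, the possibly empty interval $I_2=[\ell+R,h-R]$, and the remainder $I_3$.

On $I_1$, equation (3) gives $\Lambda'\le2(\Lambda(\ell)+1/d)/\nu$. Also, $I_1\cap(-\infty,t_j)$ has length at most $G_j$. Thus
$$\Pr[t_j\in I_1]=\int_{I_1}\Lambda'(s)\Pr[t_j>s]\,ds\le\frac2\nu\,\mathbb E[(\Lambda_j+1/d)G_j].$$

On $I_2$ we have $D_j\ge R^2/8$, so $\Pr[t_j\in I_2]\le8\,\mathbb ED_j/R^2$.

Finally, $I_3-R\subseteq I_1\cup I_2$ up to one point. The density $p=\Lambda'e^{-\Lambda}$ satisfies $p(s+R)\le2p(s)$ for $s>\lambda$. So $\Pr[t_j\in I_3]\le2\Pr[t_j\in I_1\cup I_2]$.

Adding the three bounds, and repeating the argument for negative signs, proves (5).

Now let $X=\mathbb E\sum_j(\Lambda_j+1/d)G_j$. The map $y\mapsto\min\{|y|,R\}$ is subadditive, so Lemma 4 gives
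$$X\le\mathbb E\sum_j(\Lambda_j+1/d)|z_j|+U+8\,\mathbb E\sum_{j\in J}(G_j+|z_j|)+38\sqrt k\,U.$$
If $j\in J$ and the two signs agree, then $G_j=0$. Hence $\mathbb E\sum_{j\in J}G_j\le RH$, and
$$X\le8Z+8RH+39\sqrt K\,U.$$
Sum (5) over $j$ and substitute this bound. The coefficient of $H$ on the right is $96R/\nu=1/2$. Since $H\le d$ is finite, that term can be absorbed. □

## B Omitted Proofs of Upper Bounds

### B.1 Coresets and Sensitivity Sampling

*Proof of Theorem 6.* Let $W=S^\top S$. First fix any $S$ with $\|P(W-I)P\|\le1/2$, so that $\|Sa_j\|\le2$. Put $e=P(W-I)r$. Since $\tilde r=r-A\Delta$,
$$\tilde g-g=A^\top u,\qquad u=2e-2PWA\Delta.$$
By (2),
$$0\le D=2\langle e,A\Delta\rangle-2\|SA\Delta\|^2\le2\|e\|\|A\Delta\|-\|A\Delta\|^2.$$
It follows that $\|A\Delta\|\le2\|e\|$, $D\le\|e\|^2$ and $\|u\|\le8\|e\|$. Apply Lemma 5 with $z=0$ and $v_j=a_j$. The selection error for this $S$ is at most
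$$C\Big(\frac{\sqrt{K\,\mathbb E_t\|e\|^2}}\nu+\frac{\mathbb E_t\|e\|^2}{\nu^2}\Big).\tag{6}$$

(a) Let $\lambda\to0$ in the definition of a coreset, and use scaling and continuity. This gives $|\|Sy\|^2-\|y\|^2|\le\epsilon\|y\|^2$ on the column space of $[A\ b]$. Hence (6) applies, with $\|e\|\le\epsilon\|r\|\le\epsilon$.

(b) For fixed $t$, independence of the rows and $P_{ii}\le\tau_i$ give
$$\mathbb E_S\|e\|^2=\sum_i(1/p_i-1)P_{ii}r_i^2\le1/\alpha.$$
Average (6) over the event in (F4), using Jensen's inequality. The complementary event contributes at most $2d^2e^{-c\alpha}\le\alpha^{-1/2}\le\eta$.

For the last statement, take $\alpha=C(\ln d+1/(K\nu^2\delta^2))$. □

### B.2 Gaussian Sketches

**Lemma 9.** *Let $\|v_j\|\le1$ and $y_j\ge0$, and let $\mathcal K=\{w:|\langle v_j,w\rangle|\le y_j\text{ for all }j\}$. A standard Gaussian vector $\zeta$ satisfies*
$$\mathbb E\operatorname{dist}(\zeta,\mathcal K)^2\le4\sum_je^{-y_j^2/2}.$$

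*Proof.* Let $V=\operatorname{span}\{v_j:y_j\le1\}$. By (F2), the Gaussian measure of $\mathcal K\cap V^\perp$ inside $V^\perp$ is at least
$$\prod_{y_j>1}(1-e^{-y_j^2/2})\ge\exp\Big(-2\sum_{y_j>1}e^{-y_j^2/2}\Big).$$
By (F3), $\mathbb E\operatorname{dist}(\zeta,\mathcal K\cap V^\perp)^2\le\dim V+4\sum_{y_j>1}e^{-y_j^2/2}$. Finally, $1\le4e^{-y_j^2/2}$ whenever $y_j\le1$. □

*Proof of Theorem 7.* Let $\Omega=\{\rho b+Aw:|\rho|\le1,\ \|w\|_1\le4/\lambda\}$. Its radius is at most $5/\lambda$, and its Gaussian width is at most $C\sqrt{\ln d}/\lambda$. Let $\mathcal A$ be the event that $|\|Sy\|-\|y\||\le1$ for all $y\in\Omega$. This event does not depend on $t$. Since $m\lambda^2\ge m\nu^2\ln^2(d+1)$ and $m\nu^2\ge C$, (F5) gives
$$d\Pr[\mathcal A^c]\le2de^{-cm\lambda^2}\le\frac C{\nu\sqrt m}.$$
So it suffices to bound the contribution of $\mathcal A$.

On $\mathcal A$ we have $\|Sa_j\|\le2$ and $\|Sb\|\le2$. Hence $r,\tilde r\in\Omega$, and
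$$\|r\|\le1,\qquad\|Sr\|\le2,\qquad\|S\tilde r\|\le2,\qquad\|\tilde r\|\le3.\tag{7}$$

*Step 1: reduction to one quantity.* We apply Lemma 5 with
$$z=2A^\top(S^\top S-I)r,\qquad v_j=Sa_j/2,\qquad u=-4SA\Delta.$$
For fixed $t$ we have $\mathbb E_Sz_j^2\le8/m$. So Lemma 3(a) gives $\mathbb E_SZ\le CK/\sqrt m$. Next define
$$\mathcal E=\langle z,\Delta\rangle=2\langle Sr,SA\Delta\rangle-2\langle r,A\Delta\rangle=D+2\|SA\Delta\|^2.\tag{8}$$
Then $D\le\mathcal E$ and $\|u\|^2\le8\mathcal E$. By Lemma 5, Jensen's inequality and $m\nu^2\ge1$, the theorem follows once we prove
$$\mathbb E[\mathcal E\mathbf 1_{\mathcal A}]\le CK/m.\tag{9}$$

*Step 2: separating the residual direction.* Fix $t$. We have $r\ne0$, since $r=0$ would force $x=0$ and then $b=0$. Put
$$\hat r=r/\|r\|,\qquad\xi=S\hat r,\qquad B=S(I-\hat r\hat r^\top)A,\qquad\beta=\langle\hat r,A\Delta\rangle.$$
Then $\sqrt m\,\xi$ is a standard Gaussian vector independent of $B$, and $SA\Delta=\beta\xi+B\Delta$.

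On $\mathcal A$, (7) gives $|\beta|\le4$ and $\mathcal E\le24$. By Chebyshev's inequality, the event $\|\xi\|\notin[1/2,2]$ therefore contributes at most $C/m$ to (9). On the rest of $\mathcal A$, the columns $B_j$ of $B$ have norm at most 4.

By (8) and (2),
$$\mathcal E=2\|r\|\big(\langle\xi,B\Delta\rangle+\beta(\|\xi\|^2-1)\big)\qquad\text{and}\qquad\mathcal E\ge\|\beta\xi+B\Delta\|^2+\sum_js_j|\Delta_j|.$$
Subtracting the inequality from twice the identity gives
$$\mathcal E\le\Big[12|\langle\xi,B\Delta\rangle|-\|B\Delta\|^2-\sum_js_j|\Delta_j|\Big]+\Big[4|\beta|\,\big|\|\xi\|^2-1\big|-\beta^2\|\xi\|^2\Big].$$
Since $\|\xi\|\ge1/2$, the second bracket is at most $16(\|\xi\|^2-1)^2$, which has mean $32/m$.

*Step 3: the first bracket.* Define $\mathcal K$ as in Lemma 9, with vectors $B_j/4$ and widths $y_j=s_j\sqrt m/48$. For any $w\in\mathcal K$,
$$12|\langle\xi,B\Delta\rangle|\le\frac{12}{\sqrt m}\|\sqrt m\,\xi-w\|\,\|B\Delta\|+\sum_js_j|\Delta_j|.$$
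So the first bracket is at most $\frac{36}m\operatorname{dist}(\sqrt m\,\xi,\mathcal K)^2$. This bound is nonnegative, so we may average it over the larger event $\{\max_j\|B_j\|\le4\}$. Applying Lemma 9 conditionally on $B$ gives
$$\mathbb E_S[\mathcal E\mathbf 1_{\mathcal A}]\le\frac Cm\Big(1+\sum_je^{-y_j^2/2}\Big).$$
If $\sqrt m\ge96/\nu$, then $e^{-y_j^2/2}\le2e^{-y_j}\le2e^{-2s_j/\nu}$. Averaging over $t$ with Lemma 3(c) proves (9). □

## C Omitted Proofs of Lower Bounds

Both constructions use blocks of $2N$ rows, each divided into a positive and a negative half. For sampling we take any integer $N\ge3\alpha$. All rows of a block will have the same leverage score, which lies in $[\frac1{2N},\frac1N]$. Their sampling probability $p$ then lies in $[\frac\alpha{2N},\frac{3\alpha}{2N}]$.

The average of $S_{ii}^2$ over a half is $w=\operatorname{Bin}(N,p)/(Np)$. These averages are independent, with mean 1 and variance in $[\frac1{3\alpha},\frac2\alpha]$. For $\alpha\ge C$, the Berry–Esseen and Chernoff bounds give, for each choice of sign,
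$$\Pr\big[\pm(w-1)\ge(3\alpha)^{-1/2}\big]\ge\tfrac18,\qquad\Pr\big[w\notin[\tfrac12,2]\big]\le2e^{-\alpha/16}.\tag{10}$$

### C.1 The Ordinary LASSO

*Proof of Theorem 1.* Let $\mu=400\sqrt\alpha/d$. Choose $\kappa\in(0,1]$ with $\kappa^2\mu\le\lambda$ and $d\kappa^2\mu^2\le1$. The instance has the following rows.

- One special row has all entries and its response equal to $1/\sqrt2$.
- For each $j\ge2$ there is a block. Its rows have the single nonzero entry $\kappa/(2\sqrt N)$, in column $j$. Their responses are $\pm\kappa\mu/(2\sqrt N)$ on the two halves.

The instance is normalized and has full column rank. The special row has leverage 1, and the other rows have leverage $\frac1{2N}(1+\frac1{d-1})$. The sampled loss is
$$\frac12\Big(1-\sum_jx_j\Big)^2+\frac{\kappa^2}4\sum_{j\ge2}\big[w_{j+}(x_j-\mu)^2+w_{j-}(x_j+\mu)^2\big].$$
On the full data all $w_{j\pm}$ equal 1. The vector $(1-\lambda,0,\dots,0)$ then has $g_j=\lambda$ for all $j$, so it is the unique solution.

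Put $\bar w_j=(w_{j+}+w_{j-})/2$ and $\omega_j=(w_{j+}-w_{j-})/2$. By (10), independence and Markov's inequality, the following hold together with probability at least $3/4$:

- all $w_{j\pm}$ lie in $[1/2,2]$;
- at least $d/100$ indices have $\omega_j\ge(3\alpha)^{-1/2}$;
- $\sum_j\omega_j^2\le12d/\alpha$.

On this event, $\sum_j(\mu\omega_j)_+/\bar w_j\ge2/\sqrt3>1$. By continuity, some $\beta\in(0,\mu)$ satisfies
$$\sum_{j\ge2}(\mu\omega_j-\beta)_+/\bar w_j=1-\lambda+\kappa^2\beta.$$
Set $\tilde x_1=0$ and $\tilde x_j=(\mu\omega_j-\beta)_+/\bar w_j$ for $j\ge2$. Its correlations are
$$\tilde g_1=\lambda-\kappa^2\beta,\qquad\tilde g_j=\lambda-\kappa^2(\beta-\mu\omega_j)_+.$$
They lie in $[-\lambda,\lambda]$ and equal $\lambda$ on the support. Since $SA$ has full column rank, $\tilde x$ is the unique sampled solution.

Finally, $\|\tilde x\|_1\ge1/2$ and $\|\tilde x\|^2\le4\mu^2\sum_j\omega_j^2\le C/d$. By Cauchy–Schwarz, $\|\tilde x\|_0\ge cd$. □

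### C.2 Arbitrary I.I.D. Penalties

*Proof of Theorem 8.* The idea is to repeat columns. A repeated column acts as a single column with the smallest of its penalties, and for a suitable number of copies that minimum is concentrated.

*Step 1: choosing the number of copies.* Let $F^{-1}$ be the quantile function of $t_j$. By Markov's inequality, $F^{-1}(1/2)\le\lambda+2\gamma\lambda$. Consider the $\lfloor\log_2(\sqrt d/2)\rfloor$ powers of two $M$ in $[2,\sqrt d/2]$. The intervals
$$\big(F^{-1}(\tfrac1{2M}),F^{-1}(\tfrac1M)\big]$$
are disjoint and lie in $[\lambda,\lambda+2\gamma\lambda]$. Fix an $M$ whose interval has length at most $C\nu$.

The minimum $T$ of $M$ penalties lies in this interval with probability
$$(1-\tfrac1{2M})^M-(1-\tfrac1M)^M\ge\tfrac12-\tfrac1e.$$
For any $h\in(0,\nu]$, cover the interval by at most $C\nu/h$ intervals of length $h$ whose right endpoints lie in it. One such endpoint $L\in[\lambda,3\lambda]$ satisfies
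$$\Pr[L-h<T<L]\ge ch/\nu,\qquad\Pr[T<L]\ge1-e^{-1/2}>\tfrac13.\tag{11}$$

*Step 2: the instance.* Let $e_1,e_2,\dots$ be the normalized indicator vectors of the blocks. Let $e_0$ equal $\pm1/\sqrt{2Nq}$ on the two halves of each of the first $q$ blocks, and zero elsewhere.

The matrix $A$ has $M$ copies of each of $e_1,\dots,e_q$. In cases (a) and (b), its remaining $d-qM\ge d/2$ columns are the normalized indicators of further blocks. In case (c) they are zero. Set
$$b=\frac L2\sum_{i=1}^qe_i+\frac{e_0}{\sqrt2}.$$
Then $\|b\|^2\le9/20+1/2<1$.

Merge the copies of $e_i$ into one column with penalty $T_i$. The $T_i$ are independent copies of $T$. On the full data, the coefficient of $e_i$ is positive if $T_i<L$ and zero otherwise, and only the cheapest copy is used. No other column is selected. So $q/3\le k\le q$.

Let $\tilde\theta_i$ be the threshold of Lemma 2 for the merged column in the compressed problem. It is independent of $T_i$. The signs disagree whenever $\tilde\theta_i\le L-h<T_i<L$.

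In each case below we find $h_0$, not depending on $L$, with $\Pr[\tilde\theta_i\le L-h_0]\ge c$. Taking $h=\min(h_0,\nu)$ in (11) then gives $H\ge cq\min\{1,h_0/\nu\}$, which is the claimed bound.

*Step 3: cases (a) and (b).* For diagonal $S$ the blocks decouple. With $\mu=1/\sqrt{2q}$,
$$\tilde\theta_i-L=(w_{i+}-1)(L/2+\mu)+(w_{i-}-1)(L/2-\mu).$$

For (a), let the squared row weights be $1-\epsilon$ on positive halves and $1+\epsilon$ on negative halves. This is an $\epsilon$-coreset, and $h_0=2\epsilon\mu$ works.

For (b), apply (10). With probability at least $1/64$, the first term is at most $-\mu/\sqrt{3\alpha}$ and the second is nonpositive. So $h_0=\mu/\sqrt{3\alpha}$ works. There are at least $d/2$ blocks, and each contributes at least $\alpha$ rows in expectation.

*Step 4: case (c).* The vectors $Se_0,\dots,Se_q$ are independent with law $N(0,I/m)$. Let $\mathcal R(y)$ be the residual of the weighted LASSO with response $y$ on the columns $Se_l$, $l\in[q]\setminus\{i\}$. This map is the projection onto a convex set (Tibshirani & Taylor, 2012), so it is 1-Lipschitz. With $y=Sb-\frac L2Se_i$,
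$$\tilde\theta_i=2\big\langle Se_i,\mathcal R(y+\tfrac L2Se_i)\big\rangle\le2\langle Se_i,\mathcal R(y)\rangle+L\|Se_i\|^2.$$

The norm $\|\mathcal R(y)\|$ is at least the distance from $Se_0/\sqrt2$ to the span of those $q-1$ columns. The square of this distance has law $\chi^2_{m-q+1}/(2m)$. Since $m\ge Cq$, we have $\|\mathcal R(y)\|\ge1/4$ with probability at least $1/2$.

The vector $Se_i$ is independent of $\mathcal R(y)$. With probability at least $c$, its component along $\mathcal R(y)$ lies in $[-2/\sqrt m,-1/\sqrt m]$, and the rest of it has squared norm at most $1-4/m$. On these events $\|Se_i\|\le1$ and $\tilde\theta_i\le L-1/(2\sqrt m)$. So $h_0=1/(2\sqrt m)$ works. □
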